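# Convergence of Zero-Order Sharpness-Aware Minimization: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

ZOSA (Fu et al., 2025) is a sharpness-aware method that divides a finite-difference gradient estimate by the standard deviation of the sampled losses. Its main theorem asserts a gradient bound and a Hessian-trace bound. **Both assertions are false as stated, so the theorem cannot be proved at full strength.** We give counterexamples and two repaired theorems with short, self-contained proofs. The first recovers the printed gradient inequality, without its square-root term, for the stabilized algorithm in the authors' pseudocode. It applies their step-size condition to the effective step and allows at most $30d$ directions in dimension $d$. None of these three provisions can be dropped. The second theorem covers all parameter values, with or without the stabilizer, and gives an $O(T^{-1/2})$ rate up to explicit error terms. Neither proof needs the standard deviation to concentrate.

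## 1 Introduction

Zeroth-order (ZO) methods optimize from function values alone (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017), which makes them attractive for fine-tuning large models (Malladi et al., 2023). FZOO (Dang et al., 2025) divides each ZO step by the standard deviation of the sampled losses. ZOSA (Fu et al., 2025) uses this normalization in both the ascent and the descent step of sharpness-aware minimization (SAM; Foret et al., 2021).

Theorem 4.3 of Fu et al. concerns an $\mathcal L$-smooth objective $L\ge L^*$ on $\mathbb R^d$ whose gradients are bounded by $G$ and whose sampled loss differences have second moment at most $\bar\sigma^2$. The method uses $m$ directions, a step size at most $m/(16d\mathcal L)$, a difference scale $\epsilon\le(d\mathcal L)^{-1/2}$ and a radius $\rho\le1/(4\mathcal L)$. With $\Delta=L(\theta_1)-L^*$ and base learning rate $\eta$, the theorem asserts

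$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+2\frac\rho\epsilon\mathcal L+\sqrt{\frac{4d\mathcal L\Delta(\bar\sigma^2+\epsilon^2G^2)}{m\eta T}}+O(\epsilon^2d\mathcal L),\tag{I}
$$

and, for a randomly selected iterate $\bar\theta$,

$$
\mathbb E\operatorname{Tr}\nabla^2L(\bar\theta)\le\min_{\theta^*\in\arg\min L}\operatorname{Tr}\nabla^2L(\theta^*)+O(\rho/\epsilon+\epsilon\sqrt d).\tag{II}
$$

However, the proof of (I) moves the random normalizer outside an expectation over the directions that determine it, and the argument for (II) is heuristic.

The statement also has several readings. The pseudocode adds a stabilizer $\tau=10^{-8}$ to the normalizer, while the theorem's update rule has $\tau=0$. The step-size condition may concern $\eta$ or, as in FZOO, the effective step after normalization. The status of (I) under each reading is as follows.

| | Condition on $\eta$ | Condition on the effective step |
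|---|---|---|
| $\tau=0$ | false | false |
| $\tau=10^{-8}$ | false | **true for $m\le30d$**; false for $d=1$, $m\ge33$ |

Throughout, the constants hidden in (I) and (II) may depend on $L,\theta_1,d,m,\tau$, but not on $\eta,\rho,\epsilon,T$. With an absolute constant, (I) also fails in the remaining case (Proposition 5.3).

This paper makes three contributions.

- We prove (I) in the case marked true, using one polarization identity and one second-moment bound (Theorem 4.3).
- We prove a corrected bound for every $\tau\ge0$ and $m\ge1$, with no restriction on $\eta,\rho,\epsilon$ (Theorem 4.4).
- We establish the negative entries of the table and refute (II) under all four readings (Section 5).

## 2 Related Works

**Normalization by the Standard Deviation.** Dang et al. (2025) relate the expected sample variance to the squared gradient norm. The closest later analysis is that of Ye & Luo (2026), who study the update without the SAM step under a more general smoothness condition. They use matrix-sketching guarantees and four high-probability events to compare the standard deviation with the gradient norm from both sides. This requires sufficiently many directions. Our bounds hold in expectation, allow a single direction, and need no lower bound on the standard deviation. The observation that standardized weights have a fixed norm, which is related to our Property 3.2, appears in work on evolution strategies (Dailey et al., 2026).

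**Descent Arguments.** Our proofs adapt several known ideas. Polarization is a standard way to handle inexact gradients; see Adly & Le (2026, Lemma 1) for SAM. Kozak et al. (2021, Proposition 4.3) prove pathwise descent along random orthogonal directions. Zaheer et al. (2018) analyze adaptive methods whose stabilizer dominates the denominator, and Dbouk et al. (2026) do so for a ZO method. Theorem 4.4 follows the usual outline for normalized steps (Bergou et al., 2020; Cutkosky & Mehta, 2020).

**Sharpness and Flat Minima.** Si & Yun (2023) show that SAM with a constant radius has an unavoidable stationarity floor. Bartlett et al. (2023) describe its oscillation on quadratics, which is the mechanism behind Proposition 5.1. Zhang et al. (2025) prove a Hessian-trace guarantee for the two-point ZO method on convex, sufficiently smooth objectives. We know of no earlier correction of the ZOSA theorem.

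## 3 Methodology

Section 3.1 specifies the algorithm, Section 3.2 explains the approach, and Section 3.3 states three properties of the estimator.

### 3.1 Preliminaries

A *probe* at $y\in\mathbb R^d$ draws independent uniform vectors $u_1,\dots,u_m\in\{\pm1\}^d$ and computes

$$
a_i=\frac{L(y+\epsilon u_i)-L(y)}\epsilon,\qquad \hat g=\frac1m\sum_{i=1}^ma_iu_i,\qquad \sigma^2=\frac{\epsilon^2}m\sum_{i=0}^m(a_i-\bar a)^2,
$$

where $a_0=0$ and $\bar a$ is the mean of $a_0,\dots,a_m$. Thus $\sigma$ is the sample standard deviation of all $m+1$ losses, as in Algorithm 1 of Fu et al. Their equations (5) and (7) omit the central loss. With that convention the update for $\tau=0$ is undefined with positive probability, because all the $u_i$ may coincide.

ZOSA probes at $\theta_t$ to obtain $(\hat g_t,\sigma_t)$. It then probes with fresh directions at the point $y_t$ below to obtain $(\hat g_{\rm pert},\sigma_{t,\rm pert})$, and updates:

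$$
y_t=\theta_t+\frac{\rho\,\hat g_t}{\sigma_t+\tau},\qquad \theta_{t+1}=\theta_t-\eta_t\hat g_{\rm pert},\qquad \eta_t=\frac\eta{\sigma_{t,\rm pert}+\tau}.\tag{1}
$$

If $\sigma=0$, then $\hat g=0$ and the corresponding move is zero. The *base* and *effective* readings of the step-size condition are

$$
\text{(B)}\quad\eta\le\frac m{16d\mathcal L},\qquad\qquad\text{(E)}\quad\eta_t\le\frac m{16d\mathcal L}\ \text{ almost surely at every nonzero step.}
$$

Function values are exact unless stated otherwise. This matches the proof of Fu et al., which averages only over the directions.

### 3.2 Motivation of the Proof

The difficulty is that $\eta_t$ and $\hat g_{\rm pert}$ are dependent. We handle it by working in $\mathbb R^m$, with the inner product $\langle p,q\rangle_m=\frac1m\sum_{i=1}^mp_iq_i$ and its norm $|\cdot|_m$. Put

$$
a=(a_1,\dots,a_m),\qquad b(w)=(\langle w,u_1\rangle,\dots,\langle w,u_m\rangle),\qquad\beta=\tfrac12\epsilon d\mathcal L .
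$$

If $\nabla L$ is $\mathcal L$-Lipschitz, then for every fixed $w\in\mathbb R^d$,

$$
\langle w,\hat g\rangle=\langle a,b(w)\rangle_m,\quad\ \mathbb E|b(w)|_m^2=\|w\|^2,\quad\ |a-b(\nabla L(y))|_m\le\beta,\quad\ \sigma\le\epsilon|a|_m.\tag{2}
$$

These follow, in order, from the definition of $\hat g$, from $\mathbb Eu_iu_i^\top=I$, from Taylor's inequality with $\|u_i\|^2=d$, and from the fact that centering cannot increase a sum of squares.

With $b=b(w)$, the first identity gives

$$
2\langle w,\hat g\rangle=|a|_m^2+|b|_m^2-|a-b|_m^2.\tag{3}
$$

Each term on the right has a known sign. A random step size multiplying (3) can therefore be replaced, term by term, by deterministic bounds *before* any expectation is taken.

### 3.3 Understanding the Gradient Estimate

The following properties concern one probe at a fixed point $y$. Theorem 4.3 uses only the first, and Theorem 4.4 uses the other two.

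**Property 3.1** (Second Moment of the Estimate).
$$\mathbb E\|\hat g\|^2\le\frac{d+m-1}m\,\mathbb E|a|_m^2 .$$

For the normalized estimate, write

$$
v=\frac{\epsilon\hat g}{\sigma+\tau},\qquad\lambda=\frac\tau\epsilon,\qquad\phi(z)=\frac{z^2}{\sqrt3\,z+\lambda}\quad(z\ge0),
$$

with the convention $0/0=0$.

**Property 3.2** (Self-Normalization). For any objective and any fixed $w$, with $b=b(w)$,
$$\mathbb E\big[\langle w,v\rangle^2\,\big|\,|b_1|,\dots,|b_m|\big]\le2|b|_m^2 .$$
Consequently $\mathbb E\langle w,v\rangle^2\le2\|w\|^2$ and $\mathbb E\|v\|^2\le2d$.

**Property 3.3** (Alignment). If $\nabla L$ is $\mathcal L$-Lipschitz, then for every fixed $g\in\mathbb R^d$,
$$\mathbb E\langle g,v\rangle\ge\phi(\|g\|)-2\|g-\nabla L(y)\|-3\beta .$$

Appendix A contains the proofs.

## 4 Analysis

### 4.1 Convergence Analysis with the Stabilizer

**Assumption 4.1 (Smoothness).** The gradient $\nabla L$ is $\mathcal L$-Lipschitz, and $L\ge L^*$.

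**Assumption 4.2 (Bounded Gradients).** $\|\nabla L(\theta)\|\le G$ for all $\theta$.

Under Assumption 4.2, the second-moment hypothesis of Fu et al. holds automatically with $\bar\sigma^2=\epsilon^2dG^2$.

**Theorem 4.3 (The Printed Gradient Bound).** *Suppose that Assumptions 4.1 and 4.2 and condition (E) hold, with $\tau>0$ and $m\le30d$. Put $\epsilon_0=2^{-13}\tau/(1+G^2d)$. For all $\rho>0$, $0<\epsilon\le\epsilon_0$ and $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{130\,\tau\Delta}{\eta T}+2\frac\rho\epsilon\mathcal L+2^{11}\epsilon^2d^2\mathcal L^2.\tag{4}
$$

*In particular, for $\tau=10^{-8}$, inequality (I) holds for every $\epsilon>0$, even without its square-root term.*

**Remarks.** Condition (E) holds whenever $\eta\le\tau m/(16d\mathcal L)$. All the experiments of Fu et al. satisfy $m\le30d$. The last term of (4) is sharp up to an absolute factor (Proposition 5.3).

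The threshold $\epsilon_0$ is very small. Below it the stabilizer dominates the denominator in (1), and above it we obtain (I) only through a large hidden constant. The next theorem is the informative one when $\epsilon\gg\tau$. The proof of Theorem 4.3 is in Appendix B.1.

### 4.2 Convergence Analysis for All Parameters

**Theorem 4.4 (Corrected Convergence of ZOSA).** *Under Assumption 4.1, for all $m,T\ge1$, $\tau\ge0$ and $\eta,\rho,\epsilon>0$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\phi(\|\nabla L(\theta_t)\|)\le\mathcal E:=\frac{\epsilon\Delta}{\eta T}+\frac\eta\epsilon d\mathcal L+3\frac\rho\epsilon\sqrt d\,\mathcal L+\frac32\epsilon d\mathcal L.\tag{5}
$$

*If Assumption 4.2 also holds, $\Delta>0$, and $\eta=\epsilon\sqrt{\Delta/(d\mathcal LT)}$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le\Big(\sqrt3\,G+\frac\tau\epsilon\Big)\bigg(2\sqrt{\frac{d\mathcal L\Delta}T}+3\frac\rho\epsilon\sqrt d\,\mathcal L+\frac32\epsilon d\mathcal L\bigg).\tag{6}
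$$

**Remarks.** For $\tau=0$, (5) bounds the average expected gradient norm by $\sqrt3\,\mathcal E$ without assuming bounded gradients. The steps then have length proportional to $\eta/\epsilon$, even near a minimizer. The second term of $\mathcal E$ accounts for this, and (I) has no such term.

Mini-batches require one extra term. Suppose that both probes of an iteration use the same fresh batch $\mathcal B$, that every batch loss has an $\mathcal L$-Lipschitz gradient, and that $\mathbb E\|\nabla L(\theta;\mathcal B)-\nabla L(\theta)\|\le\mathcal V$. Then (5) holds with $\mathcal E+2\mathcal V$.

Unlike (I), bound (6) is of first order in $\epsilon$ and does not improve with $m$. We do not claim that it is optimal in these respects. The proof is in Appendix B.2.

## 5 Counterexamples on Synthetic Functions

**Function Definitions.** Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let

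$$Q_K(\theta)=\tfrac12\|\theta\|^2\chi(\|\theta\|/K).$$

This function is nonnegative and non-convex, and its gradient is bounded. The Hessian of a radial function $f(\|\theta\|)$ has eigenvalues $f''(r)$ and $f'(r)/r$. Hence $\|\nabla^2Q_K\|\le\mathcal L_0$ for a constant $\mathcal L_0\ge1$ independent of $K$ and $d$.

The origin is a global minimizer of $Q_K$ with Hessian $I$. Every point with $\|\theta\|>2K$ is a global minimizer with Hessian $0$. So the minimum in (II) is zero, and starting at $\theta_1=0$ makes the first and third terms of (I) vanish.

All the examples below have non-convex objectives satisfying Assumptions 4.1 and 4.2. They take $\epsilon,\rho\to0$, so the conditions $\epsilon\le(d\mathcal L)^{-1/2}$ and $\rho\le1/(4\mathcal L)$ also hold.

**Proposition 5.1 (Without the Stabilizer).** *Let $\tau=0$. For $d=m=1$, both (I) and (II) fail even when (B) and (E) both hold. Under (B), inequality (I) fails for every $d$ and $m$.*

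**Proposition 5.2 (With the Stabilizer).** *Let $\tau=10^{-8}$ and $d=1$. Inequality (I) fails under (B) for every $m$, and under (B) and (E) together for every $m\ge33$. Inequality (II) fails under (B) and (E) together for every $m$.*

**Proposition 5.3 (Limits of Theorem 4.3).** *Let $\tau=10^{-8}$ and $m=1$, and impose (B) and (E). For every $d$ and $\mathcal L$, there is an objective for which the constant hidden in (I) must be at least $d\mathcal L/(128\mathcal L_0^3)$. With mini-batch function values, (I) fails for every choice of that constant.*

Appendix C contains the proofs.

## 6 Conclusion

The convergence theorem of Fu et al. is false as stated. Its gradient inequality holds for the stabilized algorithm under the effective step-size condition with $m\le30d$, and a corrected inequality holds for all parameters. Both proofs bound the effect of the normalizer for each draw of the directions, which removes the need for concentration estimates. The Hessian-trace assertion fails under every reading considered here.

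## A Additional Material for Section 3

### A.1 Proof of Property 3.1

The vectors $a_iu_i$ are i.i.d., so
$$\mathbb E\|\hat g\|^2=\frac dm\,\mathbb Ea_1^2+\frac{m-1}m\,\|\mathbb E[a_1u_1]\|^2 .$$
For every unit vector $w$, Cauchy–Schwarz gives $(\mathbb E[a_1\langle w,u_1\rangle])^2\le\mathbb Ea_1^2$. Hence $\|\mathbb E[a_1u_1]\|^2\le\mathbb Ea_1^2=\mathbb E|a|_m^2$. ∎

### A.2 Proof of Property 3.2

Set $b_0=-(b_1+\dots+b_m)$. Since $a_0=0$ and $\sum_{i=0}^mb_i=0$,
$$m\langle w,\hat g\rangle=\sum_{i=0}^m(a_i-\bar a)b_i .$$
Cauchy–Schwarz and the definition of $\sigma$ give $\langle w,v\rangle^2\le|b|_m^2+b_0^2/m$.

The variables $b_1,\dots,b_m$ are independent and symmetric. Given their absolute values, $b_0^2/m$ therefore has mean $|b|_m^2$. This proves the conditional bound. The other two bounds follow by taking expectations and then summing over the coordinate vectors $w$. ∎

### A.3 Proof of Property 3.3

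Let $w=\nabla L(y)$, $b=b(w)$ and $B=|b|_m$, and condition on $|b_1|,\dots,|b_m|$. If $B>\beta$, then (2) gives $\langle a,b\rangle_m\ge B(B-\beta)>0$ and $\sigma/\epsilon\le B+\beta$, so

$$\langle w,v\rangle\ge\frac{B(B-\beta)}{B+\beta+\lambda}\ge\frac{B^2}{B+\lambda}-2\beta .$$

If $B\le\beta$, Property 3.2 shows that the conditional mean of $\langle w,v\rangle$ is at least $-\sqrt2\beta\ge B^2/(B+\lambda)-3\beta$.

We have $\mathbb EB^2=\|w\|^2$ and $\mathbb EB^4\le\mathbb Eb_1^4=3\|w\|^4-2\sum_jw_j^4$. Thus $\mathbb EB^3\le(\mathbb EB^2\,\mathbb EB^4)^{1/2}\le\sqrt3\|w\|^3$. By the two cases above and Cauchy–Schwarz,

$$\mathbb E\langle w,v\rangle+3\beta\ge\mathbb E\frac{B^2}{B+\lambda}\ge\frac{(\mathbb EB^2)^2}{\mathbb EB^3+\lambda\,\mathbb EB^2}\ge\phi(\|w\|).$$

It remains to replace $w$ by $g$. By Property 3.2, the left side changes by at most $\sqrt2\|g-w\|$. Since $0\le\phi'\le1/\sqrt3$, the right side changes by at most $\|g-w\|/\sqrt3$. Finally, $\sqrt2+1/\sqrt3<2$. ∎

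## B Additional Material for Section 4

### B.1 Proof of Theorem 4.3

Put $c=1/64$ and $\gamma=\eta/((1+c)\tau)$. Every probe has $|a_i|\le G\sqrt d$, so $\|\hat g\|\le Gd$ and $\sigma\le\epsilon G\sqrt d\le c\tau$. Hence
$$\gamma\le\eta_t\le(1+c)\gamma .$$

Condition on $\theta_t$ and $y_t$. Let $g=\nabla L(\theta_t)$, and let $a$ and $b=b(g)$ belong to the probe at $y_t$. By smoothness, (3) and (E),

$$
\begin{aligned}
2\big(L(\theta_{t+1})-L(\theta_t)\big)&\le-\eta_t\big(|a|_m^2+|b|_m^2-|a-b|_m^2\big)+\mathcal L\eta_t^2\|\hat g_{\rm pert}\|^2\\
&\le\gamma\Big(-|a|_m^2-|b|_m^2+2|a-b|_m^2+\frac{(1+c)m}{16d}\|\hat g_{\rm pert}\|^2\Big).
\end{aligned}
$$

Take expectations and apply Property 3.1. Since $m\le30d$, we have $(1+c)\frac{d+m-1}{16d}\le\frac{65}{64}\cdot\frac{31}{16}\le2-2c$. With $D^2=\mathbb E|a-b|_m^2$, this gives

$$
\frac2\gamma\,\mathbb E\big[L(\theta_{t+1})-L(\theta_t)\big]\le(1-2c)\,\mathbb E|a|_m^2-\|g\|^2+2D^2\le-c\|g\|^2+\frac{D^2}c.\tag{7}
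$$

The last step uses Young's inequality $|a|_m^2\le|b|_m^2/(1-c)+|a-b|_m^2/c$ and $1-2c\le(1-c)^2$.

By (2), $D\le\beta+\|\nabla L(y_t)-g\|$. This last norm is at most $2G$, and it is also at most $\mathcal L\|y_t-\theta_t\|\le\mathcal L\rho Gd/\tau$. Multiplying the two bounds and using $\epsilon\le\epsilon_0$,

$$D^2\le2\beta^2+\frac{4G^2d\mathcal L\rho}\tau\le2\beta^2+2c^2\frac\rho\epsilon\mathcal L .$$

Insert this in (7), take full expectations, sum over $t$ and divide by $cT$. Since $L(\theta_{T+1})\ge L^*$, $2/(c\gamma)=130\tau/\eta$ and $2\beta^2/c^2=2^{11}\epsilon^2d^2\mathcal L^2$, we obtain (4).

For $\tau=10^{-8}$ we have $130\tau\le2$. For $\epsilon>\epsilon_0$, the left side of (I) is at most $G^2\le(G/\epsilon_0)^2\epsilon^2$. So (I) holds for all $\epsilon$, with hidden constant $\max\{2^{11}d\mathcal L,\ G^2/(\epsilon_0^2d\mathcal L)\}$. ∎

### B.2 Proof of Theorem 4.4

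Put $h=\eta/\epsilon$, so that $\theta_{t+1}=\theta_t-hv$, where $v$ comes from the probe at $y_t$. Smoothness and Properties 3.2 and 3.3, with $g=\nabla L(\theta_t)$, give

$$
\mathbb E[L(\theta_{t+1})\mid\theta_t,y_t]\le L(\theta_t)-h\Big(\phi(\|\nabla L(\theta_t)\|)-2\mathcal L\|y_t-\theta_t\|-3\beta\Big)+\mathcal Lh^2d .
$$

Property 3.2, applied to the first probe, gives $\mathbb E\|y_t-\theta_t\|\le\sqrt{2d}\,\rho/\epsilon$. Take expectations, sum over $t$, divide by $hT$ and use $2\sqrt2<3$. This proves (5). Inequality (6) follows because $z^2\le(\sqrt3G+\lambda)\phi(z)$ for $0\le z\le G$.

With mini-batches, condition also on $\mathcal B$ and apply both properties to $L(\cdot\,;\mathcal B)$. The only change is the estimate
$$\mathbb E\|\nabla L(\theta_t)-\nabla L(y_t;\mathcal B)\|\le\mathcal V+\mathcal L\,\mathbb E\|y_t-\theta_t\|,$$
which adds $2\mathcal V$ to the bound. ∎

## C Additional Material for Section 5

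Write $\bar u=\frac1m\sum_iu_i$. A probe at $y$ whose queries lie in the region where $L=\frac12\|\cdot\|^2$ has $a_i=\langle y,u_i\rangle+\epsilon d/2$. For $d=1$, this gives $\hat g=y+\epsilon\bar u/2$.

### C.1 Proof of Proposition 5.1

**The case $d=m=1$.** Take $L=Q_K$ with $K=2000\mathcal L_0^3$, and set $\mathcal L=\mathcal L_0$ and $\theta_1=0$. For $\epsilon\le H\le100\mathcal L^2$, choose

$$R=17\mathcal LH,\qquad\eta=H\epsilon/\sqrt2,\qquad\rho=R\epsilon/\sqrt2 .$$

Here $\sigma=\epsilon|\hat g|/\sqrt2$. In the quadratic region, (1) therefore reads

$$y_t=\theta_t+R\operatorname{sign}(\theta_t\pm\epsilon/2),\qquad\theta_{t+1}=\theta_t-H\operatorname{sign}(y_t\pm\epsilon/2).$$

Whatever the random signs, the iterate moves from $0$ to $H$ or $-H$ and then back to $0$. All queries lie within $H+R+\epsilon\le K$ of the origin. Since $|y_t|\ge R$, we have $\eta_t=H/|\hat g_{\rm pert}|\le H/(R-\epsilon/2)\le1/(16\mathcal L)$. Thus (E) holds, and so does (B) for small $\epsilon$.

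For every $T\ge2$, the left side of (I) is at least $H^2/3$. The right side is at most $25\mathcal L^2H+O(\epsilon^2)$. Taking $H=100\mathcal L^2$ and $\epsilon\to0$ refutes (I).

Taking $H=\epsilon\to0$ refutes (II), because its left side equals $1$ and its right side tends to $0$.

**General $d$ and $m$.** Take $L=Q_1$, $\theta_1=0$, $T=2$, $\rho=\epsilon^3$ and $\eta=h\epsilon$, where $h>0$ is fixed and $h\sqrt{(m+1)d}<1$. Condition (B) holds for small $\epsilon$.

When $a_1=\dots=a_m>0$, the normalized estimate is $v=\sqrt{m+1}\,\bar u$. This applies to the first probe, so $y_1=O(\epsilon^2)$. The second probe then has $a_i/\epsilon\to d/2$ as $\epsilon\to0$. Since $v$ is continuous in $a\ne0$ and invariant under positive scaling of $a$, we get $\theta_2\to-h\sqrt{m+1}\,\bar u$. The left side of (I) tends to $h^2d(m+1)/(2m)$, while the right side tends to $0$. ∎

### C.2 Proof of Proposition 5.2

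**The gradient bound.** Let $\gamma=33/16$. Let $L'$ be odd, with
$$L'(x)=\min\{x,(x+1)/\gamma\}\qquad(0\le x\le2).$$
Beyond $2$, let $L'$ decrease with slope $-1$ until it reaches zero, and remain zero afterwards. Then $L$ is bounded, non-convex and $1$-smooth, and $L'$ is bounded. On $J=[33/34,35/34]$ we have $x-\gamma L'(x)=-1$ and $L'(x)\ge16/17$.

Take $\theta_1=1$, $\eta=\gamma\tau$ and $\rho=\epsilon^2$. Condition (B) holds for every $m$. Since $\eta_t\le\gamma$, condition (E) holds for $m\ge33$.

By (1) and (2), uniformly in $\theta_t$ and in the directions,
$$y_t=\theta_t+O(\epsilon^2),\qquad\hat g_{\rm pert}=L'(\theta_t)+O(\epsilon),\qquad\eta_t=\gamma+O(\epsilon).$$
Hence $\theta_{t+1}=\theta_t-\gamma L'(\theta_t)+O(\epsilon)$. For small $\epsilon$, the iterates alternate between $J$ and $-J$ forever. The left side of (I) is at least $(16/17)^2$, while the right side tends to $0$ as $T\to\infty$ and $\epsilon\to0$.

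**The trace bound.** Take $L=Q_3$, $\theta_1=0$, $\eta=\tau/(16\mathcal L_0)$ and $\rho=\epsilon^2$. Then (B) and (E) hold, and $0<\eta_t\le1$. For small $\epsilon$, we have $|y_t-\theta_t|+\epsilon\le\rho G/\tau+\epsilon\le1$. If $|\theta_t|\le1$, all queries therefore lie in the quadratic region, and

$$\theta_{t+1}=(1-\eta_t)\theta_t-\eta_t\big(y_t-\theta_t+\epsilon\bar u/2\big)\in[-1,1].$$

By induction, $L''(\theta_t)=1$ for all $t$. The right side of (II) tends to $0$ with $\epsilon$. ∎

### C.3 Proof of Proposition 5.3

Take $\theta_1=0$, $\rho=\epsilon^4$ and $\eta=\tau/(16d\mathcal L)$, so that (B) and (E) hold.

**The constant.** Let $L=(\mathcal L/\mathcal L_0)Q_1$ and $\mu=1/(16d\mathcal L_0)$. For fixed $T$, there are finitely many sequences of directions. Along each of them, as $\epsilon\to0$, we have $\eta_t\to\eta/\tau$ and $y_t-\theta_t=o(\epsilon)$. By induction $\theta_t/\epsilon\to z_t$, where

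$$z_1=0,\qquad z_{t+1}=z_t-\mu\big(\langle z_t,u\rangle+d/2\big)u,$$

and $u$ is the direction of the second probe at step $t$. Expanding the square gives

$$\mathbb E\|z_{t+1}\|^2=(1-2\mu+\mu^2d)\,\mathbb E\|z_t\|^2+\mu^2d^3/4 .$$

Hence $\mathbb E\|z_t\|^2\to\mu d^3/(8-4\mu d)\ge d^2/(128\mathcal L_0)$.

Suppose that (I) holds with hidden constant $C$. Divide it by $\epsilon^2$, let $\epsilon\to0$, and then let $T\to\infty$. This gives $d^2\mathcal L^2/(128\mathcal L_0^3)\le Cd\mathcal L$, as claimed.

**Mini-batches.** Let $d=1$, $L=Q_1$ and $\mathcal L=\mathcal L_0+1$, and use the two equally likely batch losses $Q_1(\theta)\pm\sin\theta$. As $\epsilon\to0$, we have $|\theta_2|\to\eta/\tau=1/(16\mathcal L)$. For $T=2$, the left side of (I) has a positive limit, while the right side tends to $0$. ∎
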